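# Orienting the stochastic iterative ensemble smoother

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble randomized maximum likelihood (EnRML) transforms the prior ensemble by a square matrix of coefficients. The determinant of the first such matrix is known to be non-zero. This paper asks about its sign, which tells whether the update has turned the ensemble inside out. The probability of such a reversal is found exactly, for every model and every ensemble size $N$: it is half the probability that a weighted chi-square variable exceeds $N-1$. For large ensembles it rises from $0$ to $1/2$ as the total signal-to-noise ratio of the data passes $N-1$, and at the same point the update goes from well conditioned to nearly rank deficient. It is then shown that short steps cannot reverse the ensemble unless the members and their model outputs degenerate together. Consequently, arbitrarily weak nonlinearity or model noise can trap damped EnRML at a flattened ensemble, in problems that undamped EnRML solves. For weakly nonlinear models, a preliminary rotation of the ensemble removes the trap.

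## 1 Introduction

EnRML conditions an ensemble on data by Gauss–Newton iteration, with derivatives replaced by regression across the members. In the formulation of Raanes et al. [2019], the iterate is a square matrix of coefficients, $W$, which is inverted at every step. Its determinant compares the signed volume of the current ensemble with that of the prior ensemble.

This paper determines how often the determinant is negative, and why that matters. Section 1.1 gives the motivation, and section 1.2 credits the probabilistic background. Section 2 sets out the iteration. Section 3 treats a single update, and so also applies to the stochastic ensemble Kalman filter (EnKF). Section 4 treats damped iterations and ends with Algorithm 1. Section 5 gives reference values. The proofs are in appendix A.

### 1.1 Rank and step length: open issues

Raanes et al. [2019, Theorem 2] prove that the stochastic EnKF almost surely (a.s.) preserves the rank of the ensemble. Their result does not say by what margin, nor on which side of the singular matrices the update lands. They conjecture that $W$ is also invertible at later iterations. That conjecture is neither used nor addressed here.

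The side may seem irrelevant, since relabelling two members changes it. However, each member has its own objective function, so the iteration is not free to relabel. If the solution has $\det W<0$, then every continuous path to it from $W=I$ meets a singular matrix.

Such paths are what step-length control produces. Shortened steps have been the standard safeguard against nonlinearity since the method was introduced [Gu and Oliver, 2007; Chen and Oliver, 2012; Evensen et al., 2019]. Convergence analyses of related iterations concern large-ensemble limits or linear models [Bergou et al., 2014; Chada et al., 2021; Stavrinides and Qian, 2025], and do not address this obstacle. Conversely, the inability of a continuously evolving ensemble to degenerate is known as a virtue of certain samplers [Garbuno-Inigo et al., 2020]. To our knowledge, it has not been noticed that the same property can separate EnRML from its solution.

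### 1.2 Gaussian determinants

The main tool, Lemma 1, gives the expected sign of the determinant of a shifted Gaussian matrix. By reflection, this quantity is related to the time at which a Wishart process becomes singular. The law of that time has been expressed through hypergeometric functions of matrix argument [Donati-Martin et al., 2004; see Demni, 2007, for the complex case]. The lemma is therefore not claimed as a new fact of probability, although we have not seen its elementary form stated. Its proof is a signed Kac–Rice computation, in the spirit of Edelman et al. [1994].

The location of the threshold agrees with the known spectral radius of matrices with a variance profile [Alt et al., 2021]. Probing an inverse matrix with a Gaussian vector, as in appendix A.2, is a device of Sankar et al. [2006]. The contributions here are the exact law for the ensemble update, the finite-$N$ bounds derived from it, and the barrier and trapping theorems for EnRML.

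## 2 EnRML

### 2.1 The iteration

The unknown $x\in\mathbb R^M$ is observed through $y=\mathcal M(x)+\delta\in\mathbb R^P$, where $\delta\sim\mathcal N(0,C_\delta)$ and $C_\delta$ is invertible. The prior ensemble has $N$ members, mean $\bar x$, and anomaly matrix $X$. It is held fixed, as is $y$. The perturbation matrix $D$ has $N$ independent $\mathcal N(0,C_\delta)$ columns.

Let $n=N-1$ and $\Pi=I-\mathbf 1\mathbf 1^{\mathsf T}/N$, and define the whitened quantities

$$Z=(nC_\delta)^{-1/2}D,\qquad g(w)=(nC_\delta)^{-1/2}\,[\mathcal M(\bar x+Xw)-y].$$

The ensemble of iteration $i$ is $\bar x\mathbf 1^{\mathsf T}+XW_i$, with $W_0=I$ unless stated otherwise. Its outputs are $G_i=g(W_i)$, evaluated column by column. With a step length $\gamma\in(0,1]$, Algorithm 1 of Raanes et al. [2019] reads

$$S_i=G_iW_i^{-1}\Pi,\qquad W_{i+1}=W_i+\gamma\,(I+S_i^{\mathsf T}S_i)^{-1}\big[I-W_i+S_i^{\mathsf T}(Z-G_i)\big].\tag{1}$$

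Steps with $\gamma=1$ are called *full*. The first full step is the stochastic EnKF.

### 2.2 Ensemble preliminaries

Since $S_i\mathbf 1=0$, the iterates stay in the affine space $\mathcal A=\{W:\mathbf 1^{\mathsf T}W=\mathbf 1^{\mathsf T}\}$. Set $L_i=G_iW_i^{-1}$. Then $G_i=S_iW_i+L_i(I-\Pi)$, and (1) becomes

$$W_{i+1}=(1-\gamma)W_i+\gamma\,\Psi(L_i),\tag{2}$$

$$\Psi(L)=(I+\Pi L^{\mathsf T}L\Pi)^{-1}\big[I+\Pi L^{\mathsf T}\{Z-L(I-\Pi)\}\big].\tag{3}$$

The map $\Psi$ is smooth in $(L,Z)$ and takes values in $\mathcal A$.

Let the columns of $U\in\mathbb R^{N\times n}$ be an orthonormal basis of $\mathbf 1^\perp$. A tilde denotes multiplication on the right by $U$. For $W\in\mathcal A$, put $T=U^{\mathsf T}WU$. Then $WU=UT$ and $\det W=\det T$. Moreover,

$$\tilde S_i=\tilde L_i=\tilde G_iT_i^{-1},\qquad U^{\mathsf T}\Psi(L)U=(I+\tilde L^{\mathsf T}\tilde L)^{-1}(I+\tilde L^{\mathsf T}\tilde Z).\tag{4}$$

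The matrix $\sqrt n\,\tilde Z$ is *standard Gaussian*, meaning that it has independent $\mathcal N(0,1)$ entries. Centring $D$ would not change $\tilde Z$. Matrix norms are spectral, and $\sigma_{\min}$ denotes the smallest singular value.

**Definition 1** (Reversal). The ensemble with coefficients $W$ is *reversed* if $\det W<0$.

If $\operatorname{rank}X=n$, the members are the vertices of a simplex, and reversal means that the simplex has been turned inside out.

## 3 Reversal by a single update

Let $s_1\ge\dots\ge s_n\ge0$ be the singular values of $\tilde S_0$, padded with zeros if needed, and define

$$\tau=\frac1n\sum_{m=1}^n s_m^2=\frac{\operatorname{tr}(C_\delta^{-1}\bar C_{\mathcal M})}{N-1},\tag{5}$$

where $\bar C_{\mathcal M}$ is the sample covariance of the prior model outputs. Thus $\tau$ is the total signal-to-noise ratio per degree of freedom of the ensemble. Throughout, $\xi=(\xi_m)$ is a standard Gaussian vector.

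### 3.1 The probability

**Theorem 1** (Law of reversal). *For every model, prior ensemble, $N\ge2$, and $\gamma\in(0,1]$,*

$$\mathbb P(\det W_1<0)=\frac12\,\mathbb P\left(\sum_{m=1}^n\Big[\frac{\gamma s_m}{1+(1-\gamma)s_m^2}\Big]^2\xi_m^2>N-1\right).\tag{6}$$

*In particular, the stochastic EnKF reverses the ensemble with probability*

$$p=\frac12\,\mathbb P\Big(\sum_{m=1}^n s_m^2\xi_m^2>N-1\Big).\tag{7}$$

The sum in (7), divided by $n$, has mean $\tau$ and variance at most $2\tau s_1^2/n$. Suppose that $N\to\infty$ with $s_1^2=o(N)$ and $\tau\to\tau_\infty$. Then $p\to0$ if $\tau_\infty<1$, and $p\to1/2$ if $\tau_\infty>1$.

The bracket in (6), squared, never exceeds $\gamma^2/[4(1-\gamma)]$, and equality is attained at $s_m^2=1/(1-\gamma)$. Hence, as $N\to\infty$, the probability of reversal at the first step vanishes uniformly over all models if and only if $\gamma<2\sqrt2-2\approx0.83$.

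Damping only postpones the event, however. For an affine model, $W_i$ equals the first iterate obtained with step length $1-(1-\gamma)^i$, so the probability of reversal tends to $p$.

### 3.2 The margin of rank preservation

Take $\gamma=1$ and $H=I+\tilde S_0^{\mathsf T}\tilde S_0$. The stochastic and square-root EnKFs produce the covariances $\tilde XT_1T_1^{\mathsf T}\tilde X^{\mathsf T}/n$ and $\tilde XH^{-1}\tilde X^{\mathsf T}/n$, respectively. Define

$$\kappa=\sigma_{\min}(H^{1/2}T_1)^2.$$

When $\operatorname{rank}X=n$, this is the smallest ratio of stochastic to square-root variance over all linear functionals of the state with non-zero prior spread. Rank preservation is the statement that $\kappa>0$.

**Theorem 2** (Threshold for near loss of rank).

(a) *Suppose $\tau<1$. Set $\bar s=\max(1,s_1)$ and $\Lambda=(1-\tau)^2n/\bar s^2$. Then*

$$\mathbb P\Big(\kappa\le\frac{(1-\tau)^3}{(32\bar s)^2}\Big)\le3e^{-\Lambda/32}.$$

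*Moreover, the segment from $I$ to $W_1$ contains a singular matrix with probability at most $100\,\bar s^2(1-\tau)^{-3/2}e^{-\Lambda/32}$.*

(b) *Suppose $p>0$. Let $\Phi$ be the standard normal distribution function and $\zeta=\Phi^{-1}(p)$. Then, for every $t>0$,*

$$\mathbb P(\kappa\le t^2/n)\ge\Phi(\zeta+t)-\Phi(\zeta-t).$$

For bounded $s_1$ and large $N$, this gives a dichotomy. Below $\tau=1$, every direction keeps a fixed fraction of its square-root variance. Above $\tau=1$, with limiting probability exceeding $0.95$, some direction keeps at most the fraction $4/(N-1)$. The constants, and the rate in (b), are not claimed to be optimal.

## 4 Reversal by short steps

### 4.1 The barrier

Stack the coefficients with their outputs, and the identity with the perturbations:

$$F_i=\begin{bmatrix}T_i\\ \tilde G_i\end{bmatrix},\qquad Q=\begin{bmatrix}I\\ \tilde Z\end{bmatrix}.$$

**Theorem 3** (Orientation barrier). *Let $W_i$ be invertible and let $G_i$ be arbitrary. Then*

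$$T_{i+1}=T_i\,\big[(1-\gamma)I+\gamma F_i^{+}Q\big],\tag{8}$$

*where $F_i^+$ is the pseudo-inverse. If $\gamma\|Q\|<(1-\gamma)\,\sigma_{\min}(F_i)$, then $\det W_{i+1}$ is non-zero and has the sign of $\det W_i$.*

Thus a short step can change the orientation only if some unit vector $v\perp\mathbf 1$ makes *both* $W_iv$ and $G_iv$ of order $\gamma$.

For an affine model, the first condition implies the second, and the iterates pass through the singular matrices unhindered. For a nonlinear model it does not. If $Wv=0$, then $Gv=\sum_jv_j\,g(w_j)$ is a generalized second difference of the model, which usually does not vanish. The affine case is therefore a misleading guide to short steps.

### 4.2 Weak nonlinearity

Consider outputs of the form

$$G=L_0W+\varepsilon\,\mathcal R(W),\tag{9}$$

where $\mathcal R$ is continuously differentiable on $\mathcal A$. From here on, $L_0$ denotes this fixed affine part. Two cases are of interest:

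- $\mathcal R(W)=r(W)$, a nonlinear function applied to each column;
- $\mathcal R(W)=\Xi$, a fixed model error attached to each member.

For $\varepsilon=0$ the solution is $W_*=\Psi(L_0)$. Let $\tau$ and $p$ now refer to this affine problem, so that $\mathbb P(\det W_*<0)=p$.

**Theorem 4** (Convergence). *Assume (9). Fix $Z$ with $\det W_*\ne0$, and an invertible start $W_0\in\mathcal A$.*

(a) *For all sufficiently small $|\varepsilon|$, full steps converge geometrically to a fixed point $W_\varepsilon=W_*+O(\varepsilon)$.*

(b) *Suppose that the segment from $W_0$ to $W_*$ contains no singular matrix. Then, for all sufficiently small $|\varepsilon|$, the iterates converge to $W_\varepsilon$ for every $\gamma\in(0,1]$.*

Full steps succeed whatever the sign of $\det W_*$. By Theorem 2(a), short steps also succeed, with high probability, when $\tau<1$ and $\Lambda$ is large. The next two theorems show what can happen otherwise.

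### 4.3 Trapping

The first result concerns the common situation of many more data than members. It adds errors of covariance $\varepsilon^2C_\delta$ to the model outputs, a simple representation of solver noise or of member-specific model error.

**Theorem 5** (Trapping by model noise). *Let $P\ge5n$, $0<\varepsilon\le1$, and $\gamma\le\varepsilon/8$. Let $\Xi,\Xi_0,\Xi_1,\dots$ be independent copies of $Z$.*

(a) *Let $g$ be any measurable model, and $G_i=g(W_i)+\varepsilon\Xi_i$. With probability at least $1-(j+1)e^{-P/50}$, one has $\det W_i>0$ for all $i\le j$.*

(b) *Let $G_i=L_0W_i+\varepsilon\Xi$. There is an event of probability at least $p-2e^{-P/50}$, the same for all such $\varepsilon$ and $\gamma$, on which $\det W_*<0$ and $\det W_i>0$ for all $i$. On this event,*

$$\inf_i\|W_i-W_*\|\ge\sigma_{\min}(W_*),\qquad \liminf_{i\to\infty}\sigma_{\min}(W_i)\le K\varepsilon,$$

*where $K$ depends only on $L_0$, $Z$ and $\Xi$.*

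In the setting of (b), as $\varepsilon\to0$, the full-step limit tends to $W_*$. The short-step iterates instead stay a fixed distance from $W_*$, and are repeatedly flattened to thickness $O(\varepsilon)$. Together with Theorems 1, 2 and 4, this identifies $\tau=1$ as the threshold for trapping. Letting first $\varepsilon\to0$ and then $N\to\infty$, with $s_1$ bounded, the probability of failure tends to $0$ below the threshold and is at least $1/2$ above it.

Noise is not needed for the phenomenon. Any analytic nonlinearity will do, up to its sign.

**Theorem 6** (Trapping by a smooth model). *Let $N\ge3$ and $\operatorname{rank}\tilde L_0=n$. Let $r$ be real-analytic and not affine on the hyperplane $\{w:\mathbf 1^{\mathsf T}w=1\}$. After replacing $r$ by $-r$ if necessary, there are a non-empty open set $\mathcal Z$ of perturbation matrices and constants $c,K,\varepsilon_0>0$ with the following property. If $G=L_0W+\varepsilon r(W)$, $Z\in\mathcal Z$, and $0<\gamma\le\varepsilon<\varepsilon_0$, then*

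- *$\det W_*<-c$;*
- *the iterates are bounded, and $\det W_i>0$ for every $i$;*
- *$\det W_i\le K\varepsilon$ for every sufficiently large $i$.*

The set $\mathcal Z$ does not depend on $\varepsilon$, so the probability of trapping does not vanish as the model becomes linear.

The mechanism can be seen in a caricature, which inequality (13) makes rigorous. The determinant $\Delta$ is updated roughly as

$$\Delta\leftarrow(1-\gamma)\Delta+\gamma\,(\Delta_*+\varepsilon\beta/\Delta),\qquad \Delta_*<0<\beta.$$

A full step from $\Delta=1$ jumps over the pole and settles near $\Delta_*$. Short steps approach the pole from above, and stop near $\varepsilon\beta/|\Delta_*|$.

### 4.4 Algorithm

The trap comes from the starting point, which can be changed without altering the problem. Algorithm 1 first applies a mean-preserving orthogonal transformation [cf. Sakov and Oke, 2008], chosen to align the prior ensemble with the EnKF solution.

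**Algorithm 1** (EnRML with an oriented start).

1. Run the model on the prior ensemble, and compute the full step $W'=\Psi(G_0)$.
2. Compute the singular value decomposition $U^{\mathsf T}W'U=O_1\Sigma O_2^{\mathsf T}$.
3. Reset $W_0=UO_1O_2^{\mathsf T}U^{\mathsf T}+I-\Pi$.
4. Iterate (1) from $W_0$, leaving $Z$ and the prior term $I-W_i$ unchanged.

The new start has the same sample mean and covariance as the prior ensemble. It costs one small decomposition and one additional ensemble run.

**Corollary 1.** *Assume (9). For almost every $Z$ and all sufficiently small $|\varepsilon|$, Algorithm 1 converges to $W_\varepsilon$ for every $\gamma\in(0,1]$.*

## 5 Benchmark values

If $k$ of the $s_m$ equal $s$ and the rest vanish, then (7) gives $p=\frac12\mathbb P(\chi^2_k>n/s^2)$. For $k=2$ this is $\frac12e^{-n/(2s^2)}$. For $k=n=100$, where $\tau=s^2$, it gives the following values.

| $\tau$ | 0.5 | 0.8 | 1 | 1.25 | 2 |
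|---|---|---|---|---|---|
| $p$ | $6\times10^{-9}$ | 0.02 | 0.24 | 0.46 | 0.50 |

The threshold is easily exceeded. With $N=100$ and $10^4$ observations with independent errors, $\tau>1$ as soon as the prior variances of the predicted data average one percent of their error variances. In an application, (5) and (7) can be evaluated from the prior ensemble run alone.

## 6 Summary

This paper has studied the sign of the determinant of the EnRML coefficient matrix. Theorem 1 gave its exact law after one update. Theorem 2 turned this law into a quantitative form of rank preservation, with a threshold where $N-1$ equals the total signal-to-noise ratio.

Theorem 3 showed that nonlinearity makes the singular matrices a barrier to short steps. Theorems 5 and 6 showed that the barrier can hold indefinitely, so that damping causes a failure which full steps avoid. Algorithm 1 starts on the correct side of the barrier.

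Three limitations remain. For smooth deterministic models, trapping was proved with positive probability, and not with the full probability $p$. The convergence guarantees hold for small $\varepsilon$ at fixed $N$, and the admissible $\varepsilon$ may be very small when $\tau>1$. Finally, the results concern step-length damping and do not cover the Levenberg–Marquardt variant.

## Appendix A: Proofs

### A.1 Preliminary

The following standard facts are used.

**(F1)** [Davidson and Szarek, 2001, Theorem II.13.] Let $\Gamma$ be an $a\times b$ standard Gaussian matrix, with $a\ge b$, and let $t>0$. Each of the events $\|\Gamma\|>\sqrt a+\sqrt b+t$ and $\sigma_{\min}(\Gamma)<\sqrt a-\sqrt b-t$ has probability at most $e^{-t^2/2}$.

**(F2)** [Laurent and Massart, 2000, Lemma 1.] For $a_m\ge0$ and $x>0$,
$$\mathbb P\Big(\sum_m a_m(\xi_m^2-1)>2\|a\|_2\sqrt x+2\|a\|_\infty x\Big)\le e^{-x}.$$

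**(F3)** [Gaussian isoperimetry; Borell, 1975.] Let $f$ be a 1-Lipschitz function of a standard Gaussian vector, with $\mathbb P(f\le0)=\Phi(\zeta)$. Then $\mathbb P(f\le t)\ge\Phi(\zeta+t)$ for $t>0$.

**(F4)** $\mathbb P(|\xi_1|>x)\ge e^{-x^2}/\sqrt2$ for $x\ge0$. This follows by inserting $(x+t)^2/2\le x^2+t^2$ in the tail integral.

**Lemma 1** (Expected sign). *Let $A\in\mathbb R^{n\times n}$ be invertible and $B\in\mathbb R^{n\times m}$. Let $\Gamma\in\mathbb R^{m\times n}$ and $\xi\in\mathbb R^m$ be standard Gaussian. Then $A+B\Gamma$ is a.s. invertible, and*

$$\mathbb E\operatorname{sgn}\det(A+B\Gamma)=\operatorname{sgn}\det A\cdot\mathbb P(\|A^{-1}B\xi\|\le1).$$

*Proof.* The determinant is a polynomial in $\Gamma$ that is non-zero at $\Gamma=0$, so it is a.s. non-zero. The case $B=0$ is trivial. Otherwise, take a thin singular value decomposition $A^{-1}B=O_1\Sigma O_2^{\mathsf T}$, with $\Sigma$ positive and of size $k\times k$. Sylvester's identity gives

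$$\det(A+B\Gamma)=\det A\,\det\Sigma\,\det J,\qquad J=\Sigma^{-1}+O_2^{\mathsf T}\Gamma O_1,$$

where $O_2^{\mathsf T}\Gamma O_1$ is standard Gaussian. It remains to show that $\mathbb E\operatorname{sgn}\det J=\mathbb P(\|\Sigma\xi\|\le1)$, now with $\xi\in\mathbb R^k$.

Let $\phi_k$ be the standard normal density on $\mathbb R^k$. Since $\int|\det J|\,\phi_k(Jx)\,dx=1$, Fubini's theorem yields

$$\mathbb E\operatorname{sgn}\det J=\int_{\mathbb R^k}\mathbb E\big[\det J\;\phi_k(Jx)\big]\,dx.\tag{10}$$

Fix $x$ and put $\omega=(1+\|x\|^2)^{1/2}$. For $b\sim\mathcal N(a,I)$,

$$\mathbb E\big[b\,\phi_1(b^{\mathsf T}x)\big]=\omega^{-1}\phi_1(a^{\mathsf T}x/\omega)\,(I-xx^{\mathsf T}/\omega^2)\,a.$$

This is the evidence times the posterior mean in the Kalman update that observes $b^{\mathsf T}x$, with unit noise, to be zero.

The rows of $J$ are independent, $\phi_k(Jx)$ factorizes over them, and the determinant is linear in each. Also, $\det(I-xx^{\mathsf T}/\omega^2)=\omega^{-2}$. Hence

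$$\mathbb E\big[\det J\;\phi_k(Jx)\big]=\det\Sigma^{-1}\;\phi_k(\Sigma^{-1}x/\omega)\;\omega^{-k-2}.$$

The map $x\mapsto u=x/\omega$ is a diffeomorphism onto the open unit ball, with Jacobian determinant $\omega^{-k-2}$. Thus (10) equals

$$\int_{\|u\|<1}\det\Sigma^{-1}\,\phi_k(\Sigma^{-1}u)\,du=\mathbb P(\|\Sigma\xi\|\le1).\qquad\square$$

### A.2 The single update

*Proof of Theorem 1.* By (2) and (4),

$$HT_1=I+(1-\gamma)\tilde S_0^{\mathsf T}\tilde S_0+\gamma\tilde S_0^{\mathsf T}\tilde Z,$$

and $\det H>0$. Apply Lemma 1 with $A=I+(1-\gamma)\tilde S_0^{\mathsf T}\tilde S_0$ and $B=\gamma\tilde S_0^{\mathsf T}/\sqrt n$. Then use $\mathbb P(\det W_1<0)=\frac12(1-\mathbb E\operatorname{sgn}\det W_1)$ and the rotation invariance of $\xi$. $\square$

*Proof of Theorem 2.* Choose $U$ so that $H$ is diagonal. Then $H^{1/2}T_1$ has the law of

$$V=A+B\Gamma/\sqrt n,\qquad A=H^{-1/2},\quad B=\operatorname{diag}\big(s_m/\sqrt{1+s_m^2}\big),$$

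where $\Gamma$ is $n\times n$ standard Gaussian. Note that $A^2+B^2=I$.

*Part (b).* The function $\operatorname{sgn}\det V\cdot\sigma_{\min}(V)$ is the signed Frobenius distance from $V$ to the singular matrices. It is therefore 1-Lipschitz in $V$. Since $\|B\|\le1$, the function $f=\sqrt n\,\operatorname{sgn}\det V\cdot\sigma_{\min}(V)$ is 1-Lipschitz in $\Gamma$.

Now $\mathbb P(f\le0)=p$ and $\mathbb P(f\ge0)=1-p$. Applying (F3) to $f$ and $-f$ gives

$$\mathbb P(|f|\le t)\ge\Phi(\zeta+t)+\Phi(t-\zeta)-1,$$

which is the claim.

*Part (a).* Set

$$\varrho=\frac{(1-\tau)^{3/2}}{32\bar s},\qquad \eta^2=\frac{1-\tau}{1+\tau},\qquad q=\frac1n\sum_m s_m^2\xi_m^2.$$

Apply (F2) with $a_m=s_m^2/n$ and $x=\Lambda/16$. The deviation there is at most $\frac{1-\tau}2\big(\sqrt\tau+\frac{1-\tau}4\big)\le\frac{1-\tau}2$. Since $1+\eta^2=2/(1+\tau)$, it follows that

$$\mathbb P\big((1+\eta^2)q>1\big)\le e^{-\Lambda/16}.$$

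For $\nu\ge0$, put $A_\nu=A+\nu H^{1/2}$ and $V_\nu=A_\nu+B\Gamma/\sqrt n$. Let $\Gamma'$ be an independent copy of $\Gamma$, and evaluate $\mathbb E\operatorname{sgn}\det(V_\nu+\eta B\Gamma'/\sqrt n)$ by Lemma 1 in two ways.

- The sum $\Gamma+\eta\Gamma'$ has the law of $\sqrt{1+\eta^2}\,\Gamma$, and $\|A_\nu^{-1}B\xi\|^2\le nq$. So the expectation is at least $\mathbb P((1+\eta^2)q\le1)$.
- Conditioning first on $\Gamma$ shows that it is at most $\mathbb P(\eta\|V_\nu^{-1}B\xi\|\le\sqrt n)$, with $\xi$ independent of $\Gamma$.

Therefore

$$\mathbb P\big(\eta\|V_\nu^{-1}B\xi\|>\sqrt n\big)\le e^{-\Lambda/16}.\tag{11}$$

Let $\Omega_\nu$ be the event that $\sigma_{\min}(V_\nu)\le\varrho$ and $\|\Gamma\|\le3\sqrt n$. On $\Omega_\nu$, take a unit vector $u$ with $\|V_\nu^{\mathsf T}u\|\le\varrho$. Then

$$\|Au\|\le\|A_\nu u\|\le\varrho+3\|Bu\|.$$

As $\|Au\|^2+\|Bu\|^2=1$ and $\varrho\le1/32$, this forces $\|Bu\|\ge1/4$.

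Furthermore, $|u^{\mathsf T}B\xi|\le\varrho\|V_\nu^{-1}B\xi\|$. Given $\Gamma\in\Omega_\nu$, the event in (11) thus has probability at least

$$\mathbb P\big(|\xi_1|>4\varrho\sqrt n/\eta\big)\ge e^{-\Lambda/32}/\sqrt2,$$

by (F4) and $\eta^2\ge(1-\tau)/2$. Hence $\mathbb P(\Omega_\nu)\le\sqrt2\,e^{-\Lambda/32}$. By (F1), $\mathbb P(\|\Gamma\|>3\sqrt n)\le e^{-n/2}\le e^{-\Lambda/32}$. Taking $\nu=0$ proves the bound on $\kappa$.

For the segment, note that $H^{1/2}[(1-t)I+tT_1]=tV_\nu$ with $\nu=(1-t)/t$. If $\|\Gamma\|\le3\sqrt n$, then $V_\nu$ is invertible for all $\nu\ge3$. Also, $\|V_\nu-V_{\nu'}\|\le\sqrt2\,\bar s\,|\nu-\nu'|$.

Choose at most $3\bar s/(\sqrt2\varrho)+1$ grid points such that every $\nu\in[0,3]$ is within $\varrho/(\sqrt2\bar s)$ of one of them. If $\|\Gamma\|\le3\sqrt n$ and some $V_\nu$ is singular, then $\Omega_{\nu'}$ occurs at a grid point $\nu'$. The union bound gives the probability $(3\bar s/\varrho+\sqrt2+1)e^{-\Lambda/32}$, which is at most the stated one. $\square$

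### A.3 The barrier and convergence

*Proof of Theorem 3.* Since $\tilde S_i=\tilde G_iT_i^{-1}$,

$$I+\tilde S_i^{\mathsf T}\tilde S_i=T_i^{-\mathsf T}F_i^{\mathsf T}F_i\,T_i^{-1},\qquad I+\tilde S_i^{\mathsf T}\tilde Z=T_i^{-\mathsf T}F_i^{\mathsf T}Q.$$

Inserting these in (4) and (2) gives (8). Under the stated condition, $\gamma\|F_i^+Q\|<1-\gamma$. Every eigenvalue of the bracket in (8) then has positive real part, so its determinant is positive. $\square$

Under (9), the iteration is $W\mapsto(1-\gamma)W+\gamma\,\Theta_\varepsilon(W)$, where

$$\Theta_\varepsilon(W)=\Psi\big(L_0+\varepsilon\mathcal R(W)W^{-1}\big).\tag{12}$$

On any compact set of invertible matrices, $\Theta_\varepsilon-W_*$ and its derivative are $O(\varepsilon)$.

*Proof of Theorem 4.* For (b), let $\mathcal N$ be a closed convex neighbourhood of the segment in $\mathcal A$, bounded and free of singular matrices. For small $|\varepsilon|$, the map $\Theta_\varepsilon$ sends $\mathcal N$ into itself and has Lipschitz constant at most $1/2$. Its unique fixed point there is $W_\varepsilon=W_*+O(\varepsilon)$. For every $\gamma$, the damped map also sends $\mathcal N$ into itself, has the same fixed point, and contracts by the factor $1-\gamma/2$.

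For (a), take $\mathcal N$ to be a small ball about $W_*$. The first full step, $\Theta_\varepsilon(W_0)=W_*+O(\varepsilon)$, lands in it. $\square$

*Proof of Corollary 1.* By Lemma 1, $W_*$ is a.s. invertible. Let $U^{\mathsf T}W_*U=OT_+$ be its polar decomposition. For $\varepsilon=0$, Algorithm 1 starts at $T_0=O$. The segment to the solution is then $O[(1-t)I+tT_+]$, which is invertible throughout.

Build $\mathcal N$ around this segment as above. The polar factor is continuous at invertible matrices, and $W'=W_*+O(\varepsilon)$. So the actual start lies in $\mathcal N$ for small $|\varepsilon|$. $\square$

### A.4 Trapping by model noise

*Proof of Theorem 5.* Use (F1) with $t=\sqrt P/5$, and recall that $n\le P/5$. Except with probability $e^{-P/50}$,

$$\|Q\|\le(1+\|\tilde Z\|^2)^{1/2}\le1.71\sqrt{P/n}.$$

For (a), condition on $Z,\Xi_0,\dots,\Xi_{i-1}$. Let $O$ have $P-n$ orthonormal columns, all orthogonal to the range of $g(W_i)U$. Then

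$$\sigma_{\min}(F_i)\ge\sigma_{\min}(O^{\mathsf T}\tilde G_i)=\varepsilon\,\sigma_{\min}(O^{\mathsf T}\tilde\Xi_i).$$

The matrix $\sqrt n\,O^{\mathsf T}\tilde\Xi_i$ is standard Gaussian, and $\sqrt{P-n}-\sqrt n\ge\sqrt{P/5}$. So, except with probability $e^{-P/50}$,

$$\sigma_{\min}(F_i)\ge0.247\,\varepsilon\sqrt{P/n}>\varepsilon\|Q\|/7,$$

where the last inequality uses the bound on $\|Q\|$. Since $\gamma/(1-\gamma)\le\varepsilon/7$, Theorem 3 applies. A union bound over $i<j$ proves (a).

For (b), take $O$ orthogonal to the range of $\tilde L_0$. The same $O$, and hence the same event, now serves for all $i$, $\varepsilon$ and $\gamma$. Intersect it with $\{\det W_*<0\}$. The open ball of radius $\sigma_{\min}(W_*)$ about $W_*$ contains only matrices of negative determinant, which proves the first inequality.

Choose $K$ so large that $\|L-L_0\|\le\|\Xi\|/K$ implies $\|\Psi(L)-W_*\|\le\sigma_{\min}(W_*)/2$. Suppose that $\sigma_{\min}(W_i)\ge K\varepsilon$ for all large $i$. Then (2) and (12) give $\limsup_i\|W_i-W_*\|\le\sigma_{\min}(W_*)/2$, contradicting the first inequality. $\square$

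### A.5 Trapping by a smooth model

*Proof of Theorem 6.* Write $\Delta=\det$, $S=L_0\Pi$, and $H=I+\tilde L_0^{\mathsf T}\tilde L_0$. With $\operatorname{adj}$ denoting the adjugate, (12) reads

$$\Theta_\varepsilon(W)=\Psi\big(L_0+\theta\mathcal J(W)\big),\qquad \theta=\varepsilon/\Delta(W),\quad \mathcal J(W)=r(W)\operatorname{adj}W.$$

The function $\mathcal J$ is smooth on all of $\mathcal A$.

**Step 1: a singular solution at which the nonlinearity is active.** By assumption, $S^{\mathsf T}$ maps onto $\mathbf 1^\perp$. Choose $z\in\mathbb R^P$ such that $f=z^{\mathsf T}r$ is not affine and $v=-S^{\mathsf T}z$ has no zero entry. This excludes only finitely many proper subspaces.

By (3), the equation $W_*(Z)=W$ is equivalent to

$$S^{\mathsf T}Z=(I+S^{\mathsf T}S)W-I+S^{\mathsf T}L_0(I-\Pi).$$

It is solvable for every $W\in\mathcal A$, because the columns on the right lie in $\mathbf 1^\perp$. If $Wv=0$, any solution satisfies $S^{\mathsf T}(Zv-z)=0$. Adding $(z-Zv)v^{\mathsf T}/\|v\|^2$ then gives a solution with $Zv=z$.

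Consider the analytic function $z^{\mathsf T}r(W)v=\sum_jv_jf(w_j)$ on the affine space $\{W\in\mathcal A:Wv=0\}$. Eliminate $w_3$ by the constraint, and differentiate in $w_1$ and $w_2$. The result is $(v_1v_2/v_3)\nabla^2f(w_3)$, which is not identically zero.

The function is therefore non-zero at some $W^0$ arbitrarily close to $I-vv^{\mathsf T}/\|v\|^2$. Take $W^0$ so close that $0$ is a simple eigenvalue and all other eigenvalues have positive real part. Then, for some $c_0>0$,

$$\Delta\big((1-t)W^0+tI\big)\ge c_0t,\qquad 0\le t\le1.$$

Fix $Z^0$ with $W_*(Z^0)=W^0$ and $Z^0v=z$.

The matrix $T^0=U^{\mathsf T}W^0U$ has corank one, so $\operatorname{adj}T^0=(U^{\mathsf T}v)u^{\mathsf T}$ for some $u\ne0$. The identity $\operatorname{adj}(W)\,U=U\operatorname{adj}T$ holds for invertible $W\in\mathcal A$, and hence on all of $\mathcal A$ by continuity. Thus $\mathcal J(W^0)U=r(W^0)v\,u^{\mathsf T}$.

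By (4), $\Delta(\Psi(L))=\det(I+\tilde L^{\mathsf T}\tilde Z)/\det(I+\tilde L^{\mathsf T}\tilde L)$. At $Z=Z^0$ and $L=L_0+\theta\mathcal J(W^0)$, the numerator is the determinant of a rank-one update of the singular matrix $HT^0$. It equals $\theta\beta\det H$, where

$$\beta=(u^{\mathsf T}H^{-1}u)\;z^{\mathsf T}r(W^0)v\ne0.$$

Hence $\beta$ is the derivative of $\Delta(\Psi(L_0+\theta\mathcal J(W^0)))$ at $\theta=0$. Replace $r$ by $-r$ if necessary, so that $\beta>0$.

**Step 2: an invariant region.** By smoothness, there is $K_1>0$ such that, for $(W,Z)$ near $(W^0,Z^0)$ and small $\theta\ge0$, the matrix $W'=\Psi(L_0+\theta\mathcal J(W))$ satisfies

$$\|W'-W_*\|\le K_1\theta,\qquad \beta\theta/2\le\Delta(W')-\Delta(W_*)\le2\beta\theta.$$

Let $h>0$ be small. The affine map $Z\mapsto W_*$ is onto $\mathcal A$, and $\Delta$ has non-zero derivative at $W^0$ in the direction $I-W^0$. So there is a non-empty open set $\mathcal Z$ on which

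$$\|Z-Z^0\|=O(h^3),\qquad -2h^3<\Delta(W_*)<-h^3.$$

Fix $Z\in\mathcal Z$. Let $\mathcal B$ be the closed ball in $\mathcal A$ of radius $K_1h^2$ about $W_*$, and let

$$\mathcal U=\{W\in\mathcal B:\Delta(W)\ge\varepsilon/h^2\}.$$

If $W\in\mathcal U$, then $0<\theta\le h^2$. Hence $W'$ lies in $\mathcal B$, and so does the next iterate, $W''=(1-\gamma)W+\gamma W'$.

Linear interpolation of $\Delta$ between $W$ and $W'$ has error $\gamma\,O(h^4)$. For small $h$, therefore,

$$-3h^3+\tfrac12\beta\theta\;\le\;\frac{\Delta(W'')-(1-\gamma)\Delta(W)}{\gamma}\;\le\;-\tfrac12h^3+2\beta\theta.\tag{13}$$

Require also $h<\min(\beta/24,\,1/2)$ and $\varepsilon<\min(\beta h^4/16,\,1/4)$. There are two cases.

- If $\Delta(W)\le2\varepsilon/h^2$, then $\theta\ge h^2/2$, and (13) gives
$$\Delta(W'')-\Delta(W)\ge\gamma\big(\beta h^2/4-3h^3-2\varepsilon/h^2\big)>0.$$
- If $\Delta(W)>2\varepsilon/h^2$, then $\gamma\le\varepsilon$ and (13) give
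$$\Delta(W'')\ge\tfrac32\varepsilon/h^2-3\varepsilon h^3\ge\varepsilon/h^2.$$

Thus $\mathcal U$ is invariant.

**Step 3: flattening.** Let $W\in\mathcal U$. If $\Delta(W)\ge8\beta\varepsilon/h^3$, the upper bound in (13) gives $\Delta(W'')\le(1-\gamma)\Delta(W)$. Otherwise it gives $\Delta(W'')\le K\varepsilon$, with $K=8\beta/h^3+2\beta h^2$. An orbit in $\mathcal U$ therefore reaches the set $\{\Delta\le K\varepsilon\}$ and stays there.

**Step 4: entry.** Put $W(t)=W_*+t(I-W_*)$ and $t_0=K_1h^2/(2\|I-W_*\|)$. By Step 1, $\Delta(W(t))\ge c_0t-O(h^3)$. For small $h$, it follows that $\Delta(W(t))\ge c_1h^2$ on $[t_0/2,1]$, for some $c_1>0$.

Now fix $h$. On a neighbourhood of this part of the segment, $\Theta_\varepsilon=W_*+O(\varepsilon)$, uniformly over $\mathcal Z$. Let $j$ be the first index with $(1-\gamma)^j\le t_0$. Since $\gamma\le1/4$, also $(1-\gamma)^j\ge t_0/2$.

The errors $e_i=\|W_i-W((1-\gamma)^i)\|$ satisfy $e_0=0$ and $e_{i+1}\le(1-\gamma)e_i+\gamma\,O(\varepsilon)$. By induction, $e_i=O(\varepsilon)$ for $i\le j$, uniformly in $\gamma$.

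For small $\varepsilon$, all these iterates thus have determinant at least $c_1h^2/2\ge\varepsilon/h^2$. Since $W((1-\gamma)^j)$ is within half the radius of $\mathcal B$ from its centre, $W_j\in\mathcal U$. Steps 2 and 3 complete the proof, with $c=h^3$. $\square$

## References

Alt, J., Erdős, L., and Krüger, T. (2021). Spectral radius of random matrices with independent entries. *Probab. Math. Phys.* 2, 221–280.

Bergou, E., Gratton, S., and Mandel, J. (2014). On the convergence of a non-linear ensemble Kalman smoother. arXiv:1411.4608.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 207–216.

Chada, N. K., Chen, Y., and Sanz-Alonso, D. (2021). Iterative ensemble Kalman methods: a unified perspective with some new variants. *Found. Data Sci.* 3, 331–369.

Chen, Y., and Oliver, D. S. (2012). Ensemble randomized maximum likelihood method as an iterative ensemble smoother. *Math. Geosci.* 44, 1–26.

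Davidson, K. R., and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 317–366.

Demni, N. (2007). The Laguerre process and generalized Hartman–Watson law. *Bernoulli* 13, 556–580.

Donati-Martin, C., Doumerc, Y., Matsumoto, H., and Yor, M. (2004). Some properties of the Wishart processes and a matrix extension of the Hartman–Watson laws. *Publ. RIMS* 40, 1385–1412.

Edelman, A., Kostlan, E., and Shub, M. (1994). How many eigenvalues of a random matrix are real? *J. Amer. Math. Soc.* 7, 247–267.

Evensen, G., Raanes, P. N., Stordal, A. S., and Hove, J. (2019). Efficient implementation of an iterative ensemble smoother for data assimilation and reservoir history matching. *Front. Appl. Math. Stat.* 5, 47.

Garbuno-Inigo, A., Nüsken, N., and Reich, S. (2020). Affine invariant interacting Langevin dynamics for Bayesian inference. *SIAM J. Appl. Dyn. Syst.* 19, 1633–1658.

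Gu, Y., and Oliver, D. S. (2007). An iterative ensemble Kalman filter for multiphase fluid flow data assimilation. *SPE J.* 12, 438–446.

Laurent, B., and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 1302–1338.

Raanes, P. N., Stordal, A. S., and Evensen, G. (2019). Revising the stochastic iterative ensemble smoother. *Nonlin. Processes Geophys.* 26, 325–338.

Sakov, P., and Oke, P. R. (2008). Implications of the form of the ensemble transformation in the ensemble square root filters. *Mon. Weather Rev.* 136, 1042–1053.

Sankar, A., Spielman, D. A., and Teng, S.-H. (2006). Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.* 28, 446–476.

Stavrinides, P., and Qian, E. (2025). An ensemble Kalman approach to randomized maximum likelihood estimation. arXiv:2507.03207.
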